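\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\oR}{\overline{R}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\tH}{\mathtt{H}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
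\numberwithin{equation}{section}

\title{The exact representational cost of shallow neural networks\\
with Rectified Power Unit activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of representing a function by a shallow network of
unbounded width with activation $[t]_+^p$. Penalizing both layers amounts to
a penalty $\sum_i|a_i|^q$ on the outer weights, with $q<1$ when $p>1$. For
every $q<1$, every real $p\ge1$, every domain in $\R^d$ and every choice of
unregularized polynomial units of degree at most $p$, we characterize the
functions of finite cost and compute their cost. For $p>1$ the answer differs
from the Radon seminorm formula previously stated for odd $d$ and $p$. That
seminorm controls instead the rate at which the cost diverges as the error
tends to zero, and we find the exact rate. For $q=1$ and integer $p$ we prove
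that the cost on $\R^d$ is the Radon seminorm plus a distance to a zonoid.
For multivariate ReLU networks without a skip connection, this replaces the
known bounds by identities.
\end{abstract}

\section{Introduction}

Integral representations have long been used to decide which functions a
neural network can approximate efficiently (e.g.\ \cite{Barron,Candes}). They
are particularly useful when the width is unrestricted and only the size of
the weights is controlled \cite{SESS,OWSS,PN,AG}. The central object is then
the \emph{representational cost} of a function, the least penalty with which
it can be approximated to arbitrary accuracy.

We study this cost for shallow networks
\[
 x\mapsto\sum_{i=1}^k a_i[\scal{w_i}{x}-b_i]_+^p+v(x),\qquad x\in\R^d,
\]
where $[t]_+^p=\max(0,t)^p$ is the \emph{Rectified Power Unit} (RePU). The
case $p=1$ is the ReLU. Neither the biases $b_i$ nor the polynomial $v$, which
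ranges over a prescribed space $V$, are penalized. Rescaling each neuron
optimally, as in \cite{NTS} and \cite[Appendix A]{AG}, reduces the usual
penalties to a multiple of $\sum_i|a_i|^q$ with $\|w_i\|=1$. The penalty
$\frac12\sum_i(\|w_i\|^2+|a_i|^{2/p})$ of Abdeljawad and Grohs \cite{AG}
gives $q=1/p$, ordinary weight decay gives $q=2/(p+1)$, and the path norm
$\sum_i|a_i|\|w_i\|^p$ gives $q=1$.

The main theorem of \cite{AG}, Theorem 5.7 there, concerns odd $d$, odd $p$,
$q=1/p$, and the space $V$ spanned by the powers $x_i^j$, $j\le p$. It asserts
that the cost is a constant multiple of $|f|_\cR^{1/p}$, where $|f|_\cR$ is the
total variation of a filtered Radon transform of $f$. We remove all four
restrictions. In doing so we find that the assertion has to be corrected for
$p\ge3$, because the penalty remains nonconvex in the infinite width limit
(Remark \ref{rem:AG}).

\subsection{Contributions}

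Our main result, Theorem \ref{thm:main}, gives the cost for all $q<1$, all
$d$, all real $p\ge1$, all $V$ and all connected open sets. For integer $p$,
a function has finite cost exactly when it is a polynomial plus a series of
neurons on countably many hyperplanes, with $q$-summable coefficients
$\alpha_j$. Here $p!\,\alpha_j$ is the jump of the $p$th normal derivative
across the $j$th hyperplane. If all polynomials of degree at most $p$ are
free, the cost is
\[
 \sum_j|\alpha_j|^q .
\]
For other $V$ we give the exact correction. It is realized by adding at most
$\binom{d+p-1}{p}$ neurons. For noninteger $p$ there is no correction, and the
values of the function on any open set determine every neuron that is active
there.

Theorem \ref{thm:convex} treats $q=1$ on $\R^d$, for all $d$, all integers $p$
and all $V$. The cost equals
\[
 |f|_\cR+D_V(f),
\]
where $D_V(f)$ is the distance, modulo the free units, from a polynomial
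describing $f$ at infinity to a zonoid determined by $f$. The infimum of the
masses of exact integral representations, when these exist, is
$|f|_\cR+2D_V(f)$.

Finally, Theorem \ref{thm:rate} identifies the role of $|f|_\cR$ when $q<1$.
Over the set $|f|_\cR\le1$, the worst cost of accuracy $\varepsilon$ on the
unit ball has the exact order
\[
 \varepsilon^{-2d(1-q)/(d+2p+1)}.
\]
For each smooth function other than a polynomial of degree at most $p$, the
exact order is $\varepsilon^{-(1-q)/(p+1)}$.

If $q=1$ and either $p\notin\N$ or the domain is not $\R^d$, we obtain only the
variational formula of Proposition \ref{prop:rep}.

\subsection{Related work}

Savarese et al.\ \cite{SESS} computed the cost of univariate ReLU networks.
Ongie et al.\ \cite{OWSS} introduced the Radon seminorm and showed that it is
the cost of multivariate ReLU networks with a free linear unit. Without that
unit they gave an upper and a lower bound, which differ in general
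\cite[Theorem 2]{OWSS}.

Parhi and Nowak \cite{PN} extended the seminorm to all integer powers and all
dimensions. Bartolucci et al.\ \cite{BDRV} placed it in the setting of
reproducing kernel Banach spaces, and Unser \cite{Unser} treated further
activations. In our notation, this theory covers $q=1$ with all polynomials of
degree at most $p$ free, the case in which $D_V$ vanishes. Lemma
\ref{lem:radon} below belongs to it. Recently, Ongie and Parhi \cite{OP}
developed a general theory of representational costs as lower semicontinuous
envelopes. They recover the ReLU formula with a skip connection and find
quasi-Banach spaces for deep ReLU networks.

Lower semicontinuity of concave functionals of measures goes back to
Bouchitt\'e and Buttazzo \cite{BB}, and Lemma \ref{lem:lsc} is an instance of
their theory. Pieper and Petrosyan \cite{PP} applied it to networks with a
compact parameter set and penalties of finite slope at zero, which excludes
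$|a|^q$. Nakhleh and Nowak \cite{NN} used $\ell^q$ penalties to obtain sparsest
ReLU interpolants of finite data.

Our upper bounds on rates rest on a theorem of Siegel \cite{Siegel}. The rate
$n^{-p-1}$ for approximating smooth functions by $n$ neurons appears in Siegel
and Xu \cite{SX1}. Our worst case lower bound tests against windowed versions
of the ridgelets of Cand\`es \cite{Candes}. Almost orthogonal ridge functions
were used for entropy lower bounds in \cite{SX2}.

\subsection{Organization of the paper}

Section \ref{sec:nets} defines the costs and gives their integral
representation. Section \ref{sec:radon} collects facts on measures and the
Radon transform. The univariate formulas are in Section \ref{sec:one} and the
general results in Section \ref{sec:high}. The longer proofs are in the
Appendix.

\section{RePU neural networks of infinite width}\label{sec:nets}

Throughout, $d\ge1$, $p\ge1$, $0<q\le1$, and $m$ is the largest integer strictly
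less than $p$. We write $\cP_j$ for the polynomials of degree at most $j$, and
$V$ is a subspace of $\cP_{\lfloor p\rfloor}$ containing the constants. The set
$\Omega\subset\R^d$ is open and connected. After a translation, $0\in\Omega$.
For $z=(w,b)\in Z:=\Sp\times\R$ put
\[
 \ell_w(x)=\scal wx,\qquad \sigma_z(x)=[\scal wx-b]_+^p .
\]
The \emph{hyperplane of $z$} is $\{\ell_w=b\}$. It is shared only by $z$ and
$-z$. Recall that the powers $\ell_w^j$, $w\in\Sp$, span the homogeneous
polynomials of degree $j$.

A finite network with parameters $\theta=((a_i,z_i)_{i\le k},v)$, $v\in V$, and
its penalty are
\[
 g_\theta=\sum_{i=1}^ka_i\sigma_{z_i}+v,\qquad C_q(\theta)=\sum_{i=1}^k|a_i|^q.
\]
The representational cost of $f:\Omega\to\R$ is
\begin{equation}\label{eq:cost}
 \oR_{q,V}(f)=\inf\Big\{\liminf_{n\to\infty}C_q(\theta_n):
 g_{\theta_n}\to f\text{ locally uniformly on }\Omega\Big\}.
\end{equation}
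As constants are free, requiring $g_{\theta_n}(0)=f(0)$ changes nothing. Thus
for $\Omega=\R^d$ and $q=1/p$, the costs $\oR$ and $\oR_1$ of \cite{AG}
correspond to $V=\R$ and to
$V=V_{\rm mon}:=\operatorname{span}\{x_i^j:i\le d,\ 0\le j\le p\}$.

Let $\cM(X)$ denote the finite signed Borel measures on $X$, with the total
variation norm $\|\mu\|$. For $p\in\N$ and $\Omega=\R^d$ we also consider the
\emph{integral cost}
\begin{equation}\label{eq:I}
 I_V(f)=\inf\Big\{\|\mu\|:\mu\in\cM(Z),\ \int|b|^{p-1}d|\mu|<\infty,\
 f-\int(\sigma_z-\sigma_z(0))\,d\mu(z)\in V\Big\}.
\end{equation}
This is the $p$th power of the variational problem over measures in \cite{AG},
with the weight used there absorbed into $\mu$. Infima and minima over the empty
set are $+\infty$.

In \eqref{eq:cost} the biases may tend to infinity. To keep track of this, we
subtract from each neuron its Taylor polynomial at the origin:
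\[
 k_z(x)=\sigma_z(x)-\sum_{j=0}^m\binom pj[-b]_+^{p-j}\scal wx^j .
\]
As a function of $t=\scal wx$, this vanishes at $0$ together with its first $m$
derivatives. The $m$th derivative is
$p(p-1)\cdots(p-m+1)([t-b]_+^{p-m}-[-b]_+^{p-m})$, and the last factor is at
most $|t|^{p-m}$ in modulus since $0<p-m\le1$. Integrating $m$ times gives
\begin{equation}\label{eq:kbound}
 |k_z(x)|\le|\scal wx|^p .
\end{equation}
Let $|b|>2\|x\|$. If $b>0$, then $k_z(x)=0$. If $b<0$, the binomial expansion
gives $k_z(x)=\scal wx^p$ for $p\in\N$, and
$k_z(x)=O(|b|^{p-m-1}\|x\|^{m+1})$ otherwise. Hence $k_z(x)$ extends
continuously to $\oZ\times\R^d$, where $\oZ=\Sp\times[-\infty,\infty]$ is
compact, by
\[
 k_{(w,+\infty)}=0,\qquad
 k_{(w,-\infty)}=\begin{cases}\ell_w^p,&p\in\N,\\0,&p\notin\N.\end{cases}
\]
For $\mu\in\cM(\oZ)$ we define the infinite width network
$\tH_\mu=\int k_z\,d\mu(z)$. Its penalty is $E_1(\mu)=\|\mu\|$ for $q=1$, and
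for $q<1$ it is
\[
 E_q(\mu)=\begin{cases}\sum_z|\mu(\{z\})|^q&\text{if $\mu$ is purely atomic},\\
 +\infty&\text{otherwise.}\end{cases}
\]
Note that $\|\mu\|^q\le E_q(\mu)$. The following result is proved in Appendix
\ref{app:rep}.

\begin{proposition}\label{prop:rep}
For every $f:\Omega\to\R$,
\[
 \oR_{q,V}(f)=\min\big\{E_q(\mu):\mu\in\cM(\oZ),\ f-\tH_\mu\in V+\cP_m
 \text{ on }\Omega\big\}.
\]
\end{proposition}

\section{Measures and the Radon transform}\label{sec:radon}

The two lemmas of this section are essentially known. We include short proofs
of the versions that we need.

\subsection{Measures}

\begin{lemma}[cf.\ \cite{BB}]\label{lem:lsc}
For $\mu\in\cM(\oZ)$ we have $E_q(\mu)=\sup\sum_j|\int\phi_j\,d\mu|^q$, where the
supremum is over finite families of continuous functions with $|\phi_j|\le1$
and disjoint supports. In particular, $E_q$ is weak$^*$ lower semicontinuous.
\end{lemma}

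\begin{proof}
Let $S$ be the supremum of $\sum_j|\mu|(A_j)^q$ over finite families of disjoint
Borel sets. Then $S=E_q(\mu)$. This is clear for $q=1$, and for purely atomic
$\mu$ it follows from the subadditivity of $t^q$. If $q<1$ and $|\mu|$ has a
nonatomic part of mass $M>0$, cutting that part into $n$ pieces of equal mass
gives $S\ge n^{1-q}M^q$ for all $n$.

The supremum in the lemma is clearly at most $S$. Conversely, by the Hahn
decomposition and inner regularity, it suffices in $S$ to take
$A_j=K_j^+\cup K_j^-$, with disjoint compact sets $K_j^\pm$ on which
$\pm\mu\ge0$. Fix a metric on $\oZ$. For large $n$ the functions
$\phi_j=[1-n\dist(\cdot,K_j^+)]_+-[1-n\dist(\cdot,K_j^-)]_+$ have disjoint
supports, and $\int\phi_j\,d\mu\to|\mu|(A_j)$.
\end{proof}

\subsection{The Radon seminorm}

In this subsection $p\in\N$, so $m=p-1$. Let $\cF_p$ be the space of homogeneous
polynomials of degree $p$. We call a function or measure on $Z$
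\emph{symmetric} if the reflection $z\mapsto-z$ multiplies it by $(-1)^{p+1}$,
and \emph{antisymmetric} if the factor is $(-1)^p$. The identity
$[t]_+^p+(-1)^p[-t]_+^p=t^p$ gives $k_z+(-1)^pk_{-z}=\ell_w^p$. Thus, setting
$r_z=\frac12(k_z-(-1)^pk_{-z})$, the formula
\begin{equation}\label{eq:split}
 k_z=r_z+\tfrac12\ell_w^p
\end{equation}
splits $k_z$ into its symmetric and antisymmetric parts. We have
$|r_z(x)|\le\|x\|^p$, and $r_z$ differs from
$\frac12\sign(\ell_w-b)(\ell_w-b)^p$ by an element of $\cP_{p-1}$.

The Radon transform $\cR\varphi(z)$ is the integral of $\varphi$ over the
hyperplane of $z$, which for $d=1$ is a point value. We use Fourier transforms
with kernel $e^{-i\scal x\xi}$, taken in the variable $b$ for functions on $Z$.
The Fourier slice theorem \cite{Helgason} says that
$\widehat{\cR\varphi}(w,\tau)=\widehat\varphi(\tau w)$ for Schwartz functions
$\varphi$.

Let $\cD$ be the space of real symmetric functions $\phi$ with
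$\widehat\phi\in C_c^\infty(\Sp\times(\R\setminus\{0\}))$. By symmetry, the
formula
\[
 \widehat{T\phi}(\tau w)=\frac{(-i\tau)^{p+1}}{p!}\,\widehat\phi(w,\tau)
\]
is consistent. It defines a bijection $T$ from $\cD$ onto the real Schwartz
functions with Fourier transform in $C_c^\infty(\R^d\setminus\{0\})$. These
annihilate all polynomials, and $\cR T\phi=(-\partial_b)^{p+1}\phi/p!$.
Integration by parts therefore gives
\begin{equation}\label{eq:green}
 \scal{r_z}{T\phi}=\scal{\sigma_z}{T\phi}
 =\int_\R[t-b]_+^p\,\cR T\phi(w,t)\,dt=\phi(z).
\end{equation}

\begin{definition}
For continuous $f:\R^d\to\R$ with $f(x)=O(1+\|x\|^p)$, set
\[
 |f|_\cR=\sup\{\scal f{T\phi}:\phi\in\cD,\ \|\phi\|_\infty\le1\}.
\]
For all other $f$, set $|f|_\cR=\infty$.
\end{definition}

For odd $p$ we have $T=\pm\frac{\gamma_d}{p!}(-\Delta)^{(d+p)/2}\cR^*$, with
$\gamma_d=\frac12(2\pi)^{1-d}$ and $\cR^*$ the dual Radon transform. So
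$|f|_\cR$ is the quantity $\|f\|_\cR^p$ of \cite{AG}, formed with a class of test
functions that suits all $d$ and $p$.

\begin{lemma}[cf.\ \cite{OWSS,PN,BDRV}]\label{lem:radon}
We have $|f|_\cR<\infty$ if and only if
\begin{equation}\label{eq:canon}
 f=\int_Zr_z\,d\nu_f(z)+P_f+Q_f
\end{equation}
with $\nu_f\in\cM(Z)$ symmetric, $P_f\in\cF_p$ and $Q_f\in\cP_{p-1}$. The
decomposition is unique, $|f|_\cR=\|\nu_f\|$, and
\begin{equation}\label{eq:Pf}
 P_f(x)=\lim_{s\to\infty}\frac{f(sx)+(-1)^pf(-sx)}{2s^p}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose a symmetric $\nu\in\cM(Z)$ annihilates $\cD$. Then it annihilates every
product $Y(w)\psi(b)$ with $Y$ smooth and
$\widehat\psi\in C_c^\infty(\R\setminus\{0\})$. So the continuous function
$\tau\mapsto\int Y(w)e^{-ib\tau}d\nu$ vanishes for $\tau\ne0$, hence everywhere,
and $\nu=0$. By the Hahn--Banach theorem, $\cD$ is dense in the symmetric part
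of $C_0(Z)$.

If \eqref{eq:canon} holds, then $\scal f{T\phi}=\int\phi\,d\nu_f$ by
\eqref{eq:green} and Fubini's theorem. This gives uniqueness and
$|f|_\cR=\|\nu_f\|$. Conversely, if $|f|_\cR<\infty$, the Riesz theorem gives a
symmetric $\nu_f$ satisfying the same identity. The Fourier transform of
$f-\int r_z\,d\nu_f$ is then supported at the origin. This function is therefore
a polynomial, of degree at most $p$ by its growth. Finally,
$s^{-p}r_z(sx)\to\frac12\sign(\scal wx)\scal wx^p$, which has parity
$(-1)^{p+1}$ in $x$. Dominated convergence yields \eqref{eq:Pf}.
\end{proof}

\section{Representational cost of univariate functions}\label{sec:one}

We begin with $\Omega=\R$ and $V=\R$, where everything can be expressed through
derivatives. Put
\[
 h_q(t)=\Big(\frac{1+t}2\Big)^q+\Big(\frac{1-t}2\Big)^q,\qquad -1\le t\le1 .
\]
This is the penalty for sharing a unit jump between two neurons of opposite
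orientation. For $q<1$ it is strictly concave, and $h_q\ge1$ with equality only
at $\pm1$.

\begin{theorem}\label{thm:one}
Let $p\in\N$ and let $f:\R\to\R$ be continuous. The costs $\oR_{q,\R}(f)$ and
$I_\R(f)$ are infinite unless the distribution $f^{(p+1)}$ is a finite measure.
In that case put
\[
 M=\frac{\|f^{(p+1)}\|}{p!},\qquad L=\frac{f^{(p)}(-\infty)+f^{(p)}(\infty)}{p!}.
\]
\begin{enumerate}
\item[(a)] For $q<1$, the cost is finite if and only if
$f^{(p+1)}=p!\sum_j\alpha_j\delta_{b_j}$ with distinct $b_j$ and
$\sum_j|\alpha_j|^q<\infty$. Then
\[
 \oR_{q,\R}(f)=\min_{|t_j|\le1}\Big\{\sum_j|\alpha_j|^qh_q(t_j)
 +2^{-q}\Big|L-\sum_jt_j\alpha_j\Big|^q\Big\}.
\]
\item[(b)] We have $\oR_{1,\R}(f)=\max\{M,\frac12(M+|L|)\}$. Moreover,
$I_\R(f)=\max\{M,|L|\}$ if $\int|b|^{p-1}d|f^{(p+1)}|<\infty$, and
$I_\R(f)=\infty$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
We specialize Theorems \ref{thm:main} and \ref{thm:convex}, whose proofs do not
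use this section. Since $r_{(1,b)}^{(p)}(x)=\frac{p!}2\sign(x-b)$, the
decomposition \eqref{eq:canon} exists exactly when $f^{(p+1)}$ is a finite
measure. Then $\nu_f(1,\cdot)=f^{(p+1)}/(2\,p!)$ and $P_f=\frac L2x^p$. In
\eqref{eq:main} we have $N=1$, and the constraint gives
$|c_1|=\frac12|L-\sum_jt_j\alpha_j|$. This proves (a). In Theorem
\ref{thm:convex} we have $|f|_\cR=M$ and $K_f=\{cx^p:|c|\le M/2\}$, so
$D_\R(f)=\frac12[|L|-M]_+$. This proves (b).
\end{proof}

The value $\max\{M,|L|\}$ is the one obtained in \cite{SESS} for $p=1$ and given
in \cite[Theorem 4.1]{AG} for odd $p$ and decaying densities.

\begin{remark}
The minimization in (a) has a real combinatorial content. For positive integers
$n_1,\dots,n_k$, let $f=\sum_jn_jr_{(1,j)}$, so that $L=0$. Then
$\oR_{q,\R}(f)=\sum_jn_j^q$ if and only if $\sum_j\pm n_j=0$ for some choice of
signs. This is the NP-complete partition problem \cite{Karp}.
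\end{remark}

\section{Representational cost in higher dimension}\label{sec:high}

For $p\in\N$, let $V_p\subset\cF_p$ consist of the parts of degree $p$ of the
elements of $V$, so that $V+\cP_{p-1}=V_p\oplus\cP_{p-1}$. Put
\[
 N=\dim\cF_p-\dim V_p=\binom{d+p-1}p-\dim V_p .
\]

\subsection{Nonconvex penalties}

Our main result is the following theorem, proved in Appendix \ref{app:main}.
The index $j$ runs over an empty, finite or countable set.

\begin{theorem}\label{thm:main}
Let $0<q<1$ and $f:\Omega\to\R$.
\begin{enumerate}
\item[(a)] Let $p\in\N$. Then $\oR_{q,V}(f)<\infty$ if and only if
\begin{equation}\label{eq:series}
 f=\sum_j\alpha_jr_{z_j}+P+Q\ \text{ on }\Omega,\qquad
 \sum_j|\alpha_j|^q<\infty,
\end{equation}
where $\alpha_j\ne0$, $P\in\cF_p$, $Q\in\cP_{p-1}$, and the hyperplanes of the
$z_j=(w_j,b_j)$ are distinct and meet $\Omega$. The expansion is unique up to
the order and orientation of the hyperplanes, and
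\begin{equation}\label{eq:main}
 \oR_{q,V}(f)=\min\Big\{\sum_j|\alpha_j|^qh_q(t_j)+\sum_{i=1}^N|c_i|^q:\
 P-\frac12\sum_jt_j\alpha_j\ell_{w_j}^p-\sum_{i=1}^Nc_i\ell_{u_i}^p\in V_p\Big\},
\end{equation}
with $t_j\in[-1,1]$, $c_i\in\R$ and $u_i\in\Sp$. Some minimizer satisfies
$\#\{j:|t_j|<1\}+\#\{i:c_i\ne0\}\le N$. In particular,
$\oR_{q,\cP_p}(f)=\sum_j|\alpha_j|^q$.

\item[(b)] Let $p\notin\N$. Then $\oR_{q,V}(f)<\infty$ if and only if
\[
 f=\sum_ja_jk_{z_j}+Q\ \text{ on }\Omega,\qquad\sum_j|a_j|^q<\infty,
\]
where $a_j\ne0$, $Q\in\cP_m$, the $z_j\in Z$ are distinct, and no $\sigma_{z_j}$
vanishes identically on $\Omega$. The expansion is unique up to order, and
$\oR_{q,V}(f)=\sum_j|a_j|^q$.
\end{enumerate}
\end{theorem}

The proof shows that the coefficients in (a) can be read off locally. For almost
every $x_0\in\Omega$ on the hyperplane of $z_j$,
\begin{equation}\label{eq:jump}
 \alpha_j=\lim_{s\downarrow0}s^{-p}\sum_{i=0}^{p+1}(-1)^{p+1-i}\binom{p+1}i
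 f\big(x_0+(i-p)sw_j\big),
\end{equation}
and the corresponding limit is zero almost everywhere on any hyperplane that
does not occur in \eqref{eq:series}. On $\R^d$ the theorem can be restated in
the Radon domain.

\begin{corollary}\label{cor:radon}
Let $p\in\N$, $q<1$ and $\Omega=\R^d$. Then $\oR_{q,V}(f)<\infty$ if and only if
$|f|_\cR<\infty$ and $E_q(\nu_f)<\infty$. In that case
\[
 \oR_{q,V}(f)\ge\oR_{q,\cP_p}(f)=2^{q-1}E_q(\nu_f)\ge|f|_\cR^q,
\]
and the last inequality is strict if \eqref{eq:series} involves more than one
hyperplane. A function of class $C^p$ has finite cost only if it lies in $\cP_p$.
\end{corollary}

\begin{proof}
The expansion \eqref{eq:series} is \eqref{eq:canon} with
$\nu_f=\frac12\sum_j\alpha_j(\delta_{z_j}+(-1)^{p+1}\delta_{-z_j})$, and every
purely atomic symmetric measure has this form. Thus
$2^{q-1}E_q(\nu_f)=\sum_j|\alpha_j|^q$ and $|f|_\cR=\sum_j|\alpha_j|$. The
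inequalities follow from $V\subset\cP_p$ and the strict subadditivity of $t^q$.
If $f\in C^p$, the limit \eqref{eq:jump} is zero by Taylor's formula.
\end{proof}

\begin{remark}\label{rem:AG}
Let $d$ and $p\ge3$ be odd. The Gaussian $f(x)=e^{-\|x\|^2}$ is Lipschitz and
$\cR\Delta^{(d+p)/2}f$ is integrable, so \cite[Theorem 5.7]{AG} assigns it a
finite cost. By Corollary \ref{cor:radon} its cost is infinite. The discrepancy
comes from Step 2 of the proof of \cite[Lemma B.5]{AG}, which uses
$(\sum_i|a_i|^{1/p})^p\le\sum_i|a_i|$. This inequality fails as soon as two
weights are nonzero.
\end{remark}

\subsection{The convex penalty}

Let $p\in\N$ and $\Omega=\R^d$. We equip $\cF_p$ with the nuclear norm
\[
 \|P\|_*=\min\Big\{\sum_i|c_i|:P=\sum_ic_i\ell_{u_i}^p,\ u_i\in\Sp\Big\},
\]
where the sums are finite. If $|f|_\cR<\infty$, we define
\[
 K_f=\Big\{\frac12\int_Zt(z)\,\ell_w^p\,d|\nu_f|(z):t\text{ Borel},\ |t|\le1\Big\},
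 \qquad D_V(f)=\dist_{\|\cdot\|_*}(P_f,K_f+V_p).
\]
The set $K_f$ is a zonoid. In particular it is compact and convex, so the
distance is attained. The standard duality formula for the distance to a convex
set gives
\[
 D_V(f)=\max_A\Big\{A(P_f)-\frac12\int_Z|A(\ell_w^p)|\,d|\nu_f|\Big\},
\]
where $A$ ranges over the linear functionals on $\cF_p$ that vanish on $V_p$ and
satisfy $|A(\ell_w^p)|\le1$ for all $w\in\Sp$. The next result is proved in
Appendix \ref{app:convex}.

\begin{theorem}\label{thm:convex}
Let $p\in\N$ and $\Omega=\R^d$. The cost $\oR_{1,V}(f)$ is finite if and only if
$|f|_\cR<\infty$. The cost $I_V(f)$ is finite if and only if, in addition,
$\int|b|^{p-1}d|\nu_f|<\infty$. When finite, they are
\[
 \oR_{1,V}(f)=|f|_\cR+D_V(f),\qquad I_V(f)=|f|_\cR+2D_V(f).
\]
\end{theorem}

\begin{remark}
Let $p=1$ and $V=\R$. Then $\cF_1$ is Euclidean space, and $P_f$ is the vector
$\nabla f(\infty)$ of \cite{OWSS}, the limit of the averages of $\nabla f$ over
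large spheres. Hence
\[
 I_\R(f)=|f|_\cR+2\dist(\nabla f(\infty),K_f).
\]
The set $K_f$ contains $0$ and lies in the ball of radius $\frac12|f|_\cR$. These
two facts give the bounds
\[
 \max\{|f|_\cR,2\|\nabla f(\infty)\|\}\le I_\R(f)\le|f|_\cR+2\|\nabla f(\infty)\|
\]
of \cite[Theorem 2]{OWSS}. For $f(x)=\|x\|+\scal vx$ the zonoid is the unit ball
and $D_\R(f)=[\|v\|-1]_+$, so both bounds are strict when $d\ge2$ and $\|v\|>1$.

In \cite{OWSS} the costs $I_\R$ and $\oR_{1,\R}$ are identified. They differ
whenever $D_\R(f)>0$, because biases can escape. For example,
$x=[x]_+-[-x]_+$ has integral cost $2$, but it is the locally uniform limit of
the networks $[x+n]_+-n$, of penalty $1$.
\end{remark}

\begin{remark}
For $d,p\ge2$, the units $V_{\rm mon}$ do not remove the correction. Indeed,
$f(x)=x_1^{p-1}x_2$ has $|f|_\cR=0$ and $D_{V_{\rm mon}}(f)>0$. So the term $2D_V$
is needed in \cite[Theorem 5.7]{AG} even if \eqref{eq:I} is used to define the
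cost.
\end{remark}

\subsection{The cost at finite accuracy}

Let $\B$ be the closed unit ball, take $V=\cP_p$, and set
\[
 R_\varepsilon(f)=\inf\{C_q(\theta):\|f-g_\theta\|_{L^\infty(\B)}\le\varepsilon\}.
\]
For $q<1$, a finite Radon seminorm does not keep $R_\varepsilon(f)$ bounded. Our
last result, proved in Appendix \ref{app:rate}, says exactly what it does
guarantee.

\begin{theorem}\label{thm:rate}
Let $p\in\N$ and $0<q<1$. The following hold as $\varepsilon\to0$.
\begin{enumerate}
\item[(a)] With constants depending only on $d,p,q$,
\[
 \sup_{|f|_\cR\le1}R_\varepsilon(f)\asymp\varepsilon^{-2d(1-q)/(d+2p+1)}.
\]
The same is true if the error is measured in $L^2(\B)$.
\item[(b)] If $f\in C^\infty(\R^d)$ does not coincide on $\B$ with an element of
$\cP_p$, then $R_\varepsilon(f)\asymp\varepsilon^{-(1-q)/(p+1)}$, with constants
depending also on $f$.
\end{enumerate}
\end{theorem}

\appendix
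\part*{Appendix}

\section{Integral representation of the cost}\label{app:rep}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Write $U=V+\cP_m$ and $\oR=\oR_{q,V}$.

Step 1: the lower bound. Suppose that $f_n\to f$ pointwise on $\Omega$, that
$f_n-\tH_{\mu_n}\in U$, and that $E_q(\mu_n)\to e<\infty$. The norms $\|\mu_n\|$
are bounded, so along a subsequence $\mu_n\to\mu$ weak$^*$ in $\cM(\oZ)$. Lemma
\ref{lem:lsc} gives $E_q(\mu)\le e$. Since $z\mapsto k_z(x)$ is continuous on
$\oZ$, we have $\tH_{\mu_n}\to\tH_\mu$ pointwise. The finite dimensional space
$U$ is closed under pointwise limits, so $f-\tH_\mu\in U$.

Taking $f_n=f$ shows that the minimum in the proposition is attained whenever it
is finite. A finite network satisfies $g_\theta-\tH_\mu\in U$ with
$\mu=\sum_ia_i\delta_{z_i}$ and $E_q(\mu)\le C_q(\theta)$. Taking
$f_n=g_{\theta_n}$ therefore shows that the minimum is at most $\oR(f)$.

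Step 2: polynomials of degree less than $p$ are free. The functional $\oR$ is
subadditive and $q$-homogeneous. By a diagonal argument, it is lower
semicontinuous under locally uniform convergence. Its zero set $\mathcal N$ is
thus a linear space containing $V$, and adding an element of $\mathcal N$ does
not change the cost. Suppose $\cP_{j-1}\subset\mathcal N$ for some $1\le j\le m$.
The functions
\[
 n^{j-p}\sigma_{(w,-n)}-\sum_{i<j}\binom pin^{j-i}\ell_w^i
\]
have cost at most $n^{(j-p)q}\to0$, and converge locally uniformly to
$\binom pj\ell_w^j$. Hence $\cP_j\subset\mathcal N$. By induction,
$U\subset\mathcal N$.

Step 3: the upper bound. Step 2 gives $\oR(k_z)\le1$ for $z\in Z$, and lower
semicontinuity extends this to $z\in\oZ$. So $\oR(\tH_\mu)\le E_q(\mu)$ for
finitely supported $\mu$. Every $\mu$ with $E_q(\mu)<\infty$ has finitely
supported approximations $\mu_n$ with $E_q(\mu_n)\le E_q(\mu)$ and
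$\tH_{\mu_n}\to\tH_\mu$ locally uniformly. For $q<1$, take partial sums of the
atoms and use \eqref{eq:kbound}. For $q=1$, partition $\oZ$ into finitely many
sets of small diameter, move the mass of each to one of its points, and use the
uniform continuity of $k$ on compact sets. Thus $\oR(\tH_\mu+u)\le E_q(\mu)$ for
all $\mu$ and all $u\in U$.
\end{proof}

\section{Computation of the representational cost}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first recover the atoms of a network from its local behavior. Let
$n=\lfloor p\rfloor+1$, and write
$\Delta^nG(t)=\sum_{i=0}^n(-1)^{n-i}\binom niG(t+i)$ for the $n$th forward
difference in $t$.

\begin{lemma}\label{lem:blow}
Let $F=\sum_{z\in Z}a_zk_z+Q$, where $\sum_z|a_z|<\infty$ and $Q$ is a
polynomial. Let $z_0=(w_0,b_0)\in Z$. Suppose that $x_0$ lies on the hyperplane
of $z_0$, and on the hyperplane of no $z\ne\pm z_0$ with $a_z\ne0$. Then, for
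every $t\in\R$,
\[
 \lim_{s\downarrow0}s^{-p}\Delta^n\big[F(x_0+stw_0)\big]
 =\Delta^n\big[a_{z_0}[t]_+^p+a_{-z_0}[-t]_+^p\big].
\]
\end{lemma}

\begin{proof}
The operator $\Delta^n$ annihilates polynomials of degree at most $m$. So for
$z=(w,b)$,
\[
 s^{-p}\Delta^n\big[k_z(x_0+stw_0)\big]=\Delta^n[\lambda t-\beta]_+^p,\qquad
 \lambda=\scal w{w_0},\quad\beta=\frac{b-\scal w{x_0}}s .
\]
Subtracting the Taylor polynomial of degree $m$ at $t=0$ and using
\eqref{eq:kbound} bounds this by $2^n(|t|+n)^p$, uniformly in $z$ and $s$. For
$z=\pm z_0$ it equals $\Delta^n[\pm t]_+^p$. Every other term of $F$, including
$Q$, is smooth near $x_0$ and contributes $O(s^{n-p})\to0$. Dominated convergence
completes the proof.
\end{proof}

Almost every point of a given hyperplane is an admissible $x_0$, since the
countably many other hyperplanes meet it in null sets. For $d=1$ they do not meet
it at all.

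\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Step 1: uniqueness. By \eqref{eq:split}, the right side of \eqref{eq:series} is
$\sum_j\alpha_jk_{z_j}$ plus a polynomial. We have $\Delta^{p+1}[t]_+^p=1$ at
$t=-p$. So Lemma \ref{lem:blow} gives \eqref{eq:jump}, and gives the limit zero
on the hyperplanes that do not occur. Thus $f|_\Omega$ determines the hyperplanes
and, once they are oriented, the $\alpha_j$. It then determines $P$ and $Q$.

Step 2: the upper bound. Assume \eqref{eq:series}. The constraint in
\eqref{eq:main} can be met, because $N$ of the powers $\ell_u^p$ form a basis of
$\cF_p/V_p$. Given $t_j,c_i,u_i$ that meet it, put
\begin{equation}\label{eq:mu}
 \mu=\sum_j\alpha_j\Big(\frac{1+t_j}2\delta_{z_j}
 +(-1)^{p+1}\frac{1-t_j}2\delta_{-z_j}\Big)+\sum_ic_i\delta_{(u_i,-\infty)}.
\end{equation}
By \eqref{eq:split},
\begin{equation}\label{eq:pair}
 \beta k_z+(-1)^{p+1}\beta'k_{-z}
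 =(\beta+\beta')r_z+\tfrac12(\beta-\beta')\ell_w^p .
\end{equation}
Therefore
\begin{equation}\label{eq:Hmu}
 \tH_\mu=\sum_j\alpha_jr_{z_j}+\frac12\sum_jt_j\alpha_j\ell_{w_j}^p
 +\sum_ic_i\ell_{u_i}^p,
\end{equation}
and $f-\tH_\mu\in V+\cP_{p-1}$. The penalty $E_q(\mu)$ is at most the objective
in \eqref{eq:main}, which is finite since $h_q\le2$. Proposition \ref{prop:rep}
gives the upper bound.

Step 3: the form of a minimizer. Assume $\oR_{q,V}(f)<\infty$ and let $\mu$ be a
minimizer in Proposition \ref{prop:rep}. It is purely atomic. If the hyperplane
of $z=(w,b)$ misses $\Omega$, then $\ell_w-b$ has constant sign on the connected
set $\Omega\ni0$. So $k_z$ equals $0$ or $\ell_w^p$ on $\Omega$, as it does for
$b=\pm\infty$. Delete the atoms of the first kind and move those of the second
kind to $(w,-\infty)$. This does not increase $E_q$, so $\mu$ remains a
minimizer.

Now let the hyperplane of $z$ meet $\Omega$, and put $\beta=\mu(\{z\})$ and
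$\beta'=(-1)^{p+1}\mu(\{-z\})$. Suppose that $\beta\beta'<0$. Exchanging $z$ and
$-z$ if necessary, we may assume $|\beta|\ge|\beta'|$. The function
\eqref{eq:pair} also equals $(\beta+\beta')k_z-\beta'k_{(w,-\infty)}$, and
\[
 |\beta+\beta'|^q+|\beta'|^q<|\beta|^q+|\beta'|^q .
\]
This contradicts minimality, so $\beta\beta'\ge0$. Unless both vanish, we have
$\alpha:=\beta+\beta'\ne0$ and $t:=(\beta-\beta')/\alpha\in[-1,1]$. Hence $\mu$
has the form \eqref{eq:mu}, with distinct $u_i$ but possibly infinitely many
$c_i$. By \eqref{eq:Hmu}, $f$ has an expansion \eqref{eq:series}, the constraint
in \eqref{eq:main} holds with the sum taken over all $i$, and
\[
 \oR_{q,V}(f)=E_q(\mu)=\sum_j|\alpha_j|^qh_q(t_j)+\sum_i|c_i|^q .
\]

Step 4: sparsity. Suppose that there are $N+1$ variables among the $t_j$ with
$|t_j|<1$ and the $c_i\ne0$. Keep all the others fixed. The constraint consists
of $N$ affine equations, so it holds along a line through the current values of
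these $N+1$ variables. Near those values the objective is strictly concave on
the line. It therefore takes a smaller value at a nearby point, which
contradicts the minimality of $\mu$. So there are at most $N$ such variables.
Together with Step 2, this proves \eqref{eq:main}.
\end{proof}

For noninteger $p$, a neuron whose hyperplane misses $\Omega$ need not be a
polynomial there. We detect such neurons by analytic continuation.

\begin{lemma}\label{lem:indep}
Let $p\notin\N$. Let $z_j=(w_j,b_j)\in Z$ be distinct, with
$\sigma_{z_j}\not\equiv0$ on $\Omega$, and let $\sum_j|a_j|<\infty$. If
$F=\sum_ja_jk_{z_j}$ is a polynomial on $\Omega$, then all $a_j$ vanish.
\end{lemma}

\begin{proof}
Step 1. Suppose that the hyperplane of $z_j$ meets $\Omega$. Lemma \ref{lem:blow}
at $t=0$ gives $a_j\,\Delta^nt^p|_{t=0}=0$. By the mean value theorem for
differences,
\[
 \Delta^nt^p|_{t=0}=p(p-1)\cdots(p-n+1)\,\xi^{p-n}\ne0
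\]
for some $\xi\in(0,n)$. So $a_j=0$.

Step 2. For the remaining $j$ we have $\ell_{w_j}-b_j>0$ on $\Omega$. Since
$\Omega$ contains a ball of some radius $\rho$ about $0$, this gives
$b_j\le-\rho$. Using the principal branch, put
\[
 \Psi(\zeta)=(1+\zeta)^p-\sum_{i=0}^m\binom pi\zeta^i,\qquad
 \zeta\in\mathbb C\setminus(-\infty,-1].
\]
Since $m<p<m+1$, we have $|\Psi(\zeta)|\le C|\zeta|^p$. Fix any
$x\in\R^d\setminus\{0\}$. The series
\[
 G(\tau)=\sum_ja_j|b_j|^p\,\Psi\Big(\frac{\tau\scal{w_j}x}{|b_j|}\Big)
\]
is dominated by $C\sum_j|a_j||\tau|^p\|x\|^p$. It is therefore holomorphic on the
connected open set $\mathbb C\setminus\{\tau\in\R:|\tau|\ge\rho/\|x\|\}$. For
small real $\tau$ it equals $F(\tau x)$. By the identity theorem, $G$ is a
polynomial with real coefficients.

Let $\tau=1+i\eta$ with $\eta\downarrow0$. Then $\operatorname{Im}G(\tau)\to0$.
If $\scal{w_j}x\ge b_j$, the imaginary part of the $j$th term tends to $0$.
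Otherwise $\scal{w_j}x<b_j<0$, the cut is approached from below, and the limit is
$-a_j\sin(\pi p)(b_j-\scal{w_j}x)^p$. Dominated convergence and $\sin(\pi p)\ne0$
give
\[
 \sum_ja_j\sigma_{-z_j}(x)=0 .
\]
This also holds at $x=0$, hence on all of $\R^d$. As $-b_j>0$, we have
$\sigma_{-z_j}=k_{-z_j}$. Step 1, applied on $\R^d$ to the points $-z_j$, shows
that all $a_j$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Here $V\subset\cP_m$. Moreover, $k_z=0$ on $\Omega$ if $b=\pm\infty$ or if
$\sigma_z$ vanishes on $\Omega$. Deleting such atoms in Proposition
\ref{prop:rep}, we see that $\oR_{q,V}(f)$ is the minimum of $\sum_j|a_j|^q$ over
the expansions described in (b). By Lemma \ref{lem:indep}, there is at most one
such expansion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Write $\mu_0\in\cM(Z)$ as $\nu+\eta$, with $\nu$ symmetric and $\eta$
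antisymmetric. By \eqref{eq:split},
\begin{equation}\label{eq:H0}
 \tH_{\mu_0}=\int r_z\,d\nu+\frac12\int\ell_w^p\,d\eta .
\end{equation}
Reflection maps $\nu+\eta$ to $\pm(\nu-\eta)$, so these two measures have the same
norm. Let $a$ and $e$ be the densities of $\nu$ and $\eta$ with respect to
$\pi=|\nu|+|\eta|$. Then
\begin{equation}\label{eq:max}
 \|\mu_0\|=\frac12\int(|a+e|+|a-e|)\,d\pi
 =\|\nu\|+\int[\,|e|-|a|\,]_+\,d\pi .
\end{equation}
Also, if $\int|b|^{p-1}d|\mu_0|<\infty$, the definition of $k_z$ shows that
\begin{equation}\label{eq:mom}
 \int(\sigma_z-\sigma_z(0))\,d\mu_0-\tH_{\mu_0}\in\cP_{p-1}.
\end{equation}

Step 1: the lower bounds. Let $\mu\in\cM(\oZ)$ satisfy $f-\tH_\mu\in V+\cP_{p-1}$.
Let $\mu_0$ and $\lambda$ be its restrictions to $Z$ and to $\{b=-\infty\}$. By
\eqref{eq:H0} and Lemma \ref{lem:radon}, we have $|f|_\cR<\infty$, $\nu=\nu_f$ and
\[
 P_f-\frac12\int\ell_w^p\,d\eta-\int\ell_w^p\,d\lambda\in V_p .
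\]
Truncating $e$ at the level $|a|$, write $e=t|a|+e'$ with $|t|\le1$ and
$|e'|=[\,|e|-|a|\,]_+$. The part $t|a|$ contributes an element of $K_f$. Since
$\|\ell_w^p\|_*\le1$, \eqref{eq:max} gives
\[
 D_V(f)\le\frac12\int|e'|\,d\pi+\|\lambda\|
 =\frac12\big(\|\mu_0\|-|f|_\cR\big)+\|\lambda\| .
\]
The bracket is nonnegative, so $\|\mu\|\ge|f|_\cR+D_V(f)$. By Proposition
\ref{prop:rep}, this is the lower bound for $\oR_{1,V}$.

By \eqref{eq:mom}, the same argument applies to any $\mu$ admissible in
\eqref{eq:I}, now with $\lambda=0$. It gives $\|\mu\|\ge|f|_\cR+2D_V(f)$. Being
the symmetric part of $\mu$, the measure $\nu_f$ inherits the moment condition.

Step 2: the upper bounds. Let $|f|_\cR<\infty$, and choose $t,c_i,u_i$ with
$|t|\le1$ and
\[
 P_f-\frac12\int t\,\ell_w^p\,d|\nu_f|-\sum_ic_i\ell_{u_i}^p\in V_p,
 \qquad\sum_i|c_i|=D_V(f).
\]
The measure $|\nu_f|$ is invariant under reflection and $\ell_w^p$ is
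antisymmetric. So we may replace $t$ by its antisymmetric part. By
\eqref{eq:max}, the measure $\mu_0=\nu_f+t|\nu_f|$ then has norm $|f|_\cR$. By
\eqref{eq:H0}, both
\[
 \mu_1=\mu_0+\sum_ic_i\delta_{(u_i,-\infty)}\quad\text{and}\quad
 \mu_2=\mu_0+\sum_ic_i\big(\delta_{(u_i,0)}+(-1)^p\delta_{(-u_i,0)}\big)
\]
represent $f$ modulo $V+\cP_{p-1}$. The first gives
$\oR_{1,V}(f)\le|f|_\cR+D_V(f)$.

The second has norm at most $|f|_\cR+2D_V(f)$, and it satisfies the moment
condition if $\nu_f$ does. By \eqref{eq:mom}, it remains to represent an
arbitrary element of $\cP_{p-1}$ exactly, by finitely many neurons of arbitrarily
small total weight. The translates $(y+i)^p$, $0\le i\le p$, form a basis of the
univariate polynomials of degree at most $p$. For $j<p$, write
$y^j=\sum_i\gamma_i(y+i)^p$. Rescaling gives, for every $s>0$,
\[
 \ell_w^j=s^{j-p}\sum_{i=0}^p\gamma_i(\ell_w+is)^p
 =s^{j-p}\sum_{i=0}^p\gamma_i\big(\sigma_{(w,-is)}+(-1)^p\sigma_{(-w,is)}\big).
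\]
The total weight tends to zero as $s\to\infty$, and the $\ell_w^j$ with $j<p$ span
$\cP_{p-1}$. Hence $I_V(f)\le|f|_\cR+2D_V(f)$.\qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We use the following case of \cite[Theorem 2]{Siegel}. For every probability
measure $\tau$ on $\Sp\times[-1,1]$ and every $n\ge1$, there is a probability
measure $\tau'$ supported on at most $n$ points such that
\begin{equation}\label{eq:siegel}
 \Big\|\int\sigma_z\,d(\tau-\tau')\Big\|_{L^\infty(\B)}
 \le C(d,p)\,n^{-(d+2p+1)/(2d)} .
\end{equation}
For a signed measure we apply this to the positive and negative parts. That uses
$2n$ points and does not increase the total variation. We also use H\"older's
inequality in the form $\sum_{i\le k}|a_i|^q\le k^{1-q}(\sum_i|a_i|)^q$.

\begin{proof}[Proof of (a)]
Step 1: the upper bound. Let $|f|_\cR\le1$. By \eqref{eq:canon}, $f$ equals
$\int_{|b|\le1}\sigma_z\,d\nu_f$ on $\B$, modulo $\cP_p$. So \eqref{eq:siegel}
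gives a network with error $Cn^{-(d+2p+1)/(2d)}$ and penalty at most
$(2n)^{1-q}$. Choose $n\asymp\varepsilon^{-2d/(d+2p+1)}$.

Step 2: test functions. Fix an integer $J>d/q$ and a nonzero
$\chi\in C_c^\infty(-1,1)$. Fix a smooth radial function $\kappa\ge0$ supported in
$\frac12\B$ with $\kappa(0)=1$, and let $\kappa_u(x)=\kappa(x-\scal uxu)$. For
$0<h\le\frac14$, let $\Lambda$ consist of the pairs $\lambda=(u,t)$, with $u$ in a
fixed maximal $h$-separated subset of $\Sp$ and
$t\in h\mathbb Z\cap[-\frac14,\frac14]$. Then $|\Lambda|\asymp h^{-d}$. Put
\[
 \psi_\lambda(x)=\chi^{(J+p+1)}\Big(\frac{\scal ux-t}h\Big),\qquad
 \varphi_\lambda=\psi_\lambda\kappa_u
 =h^{p+1}\partial_u^{p+1}\Big[\chi^{(J)}\Big(\frac{\ell_u-t}h\Big)\kappa_u\Big].
\]
Each $\varphi_\lambda$ is supported in $\B$ and annihilates $\cP_p$. Below,
constants depend only on $d,p,q$.

For $z=(w,b)\in Z$, let $\delta=(1-\scal uw^2)^{1/2}$ and
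\[
 \omega(\lambda,z)=(1+\delta/h)^{-J}\,
 \mathbf 1\big\{|b-t\scal uw|\le2h+\delta\big\}.
\]
For given $u$, the indicator is nonzero for at most $C(1+\delta/h)$ values of $t$.
Indeed, if $\delta\le\frac12$ then $|\scal uw|\ge\frac12$, and if
$\delta>\frac12$ we use that there are only $O(1/h)$ values in all. For $l\ge0$,
at most $C2^{l(d-1)}$ directions $u$ satisfy $1+\delta/h\le2^{l+1}$. Hence
\begin{equation}\label{eq:count}
 \sum_{\lambda\in\Lambda}\omega(\lambda,z)
 \le\sum_{\lambda\in\Lambda}\omega(\lambda,z)^q
 \le C\sum_{l\ge0}2^{l(d-Jq)}\le C .
\end{equation}

Step 3: two estimates. For $i\in\{J,J+p+1\}$ and a smooth function $A$, consider
\[
 S=\int_{\ell_w=b}\chi^{(i)}\Big(\frac{\scal ux-t}h\Big)\kappa_u(x)A(x)\,dx .
\]
On the support of the integrand, $|\scal ux-t|\le h$ and the component of $x$
orthogonal to $u$ has length at most $\frac12$. So $S=0$ unless
$|b-t\scal uw|\le h+\delta/2$. We claim that
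\[
 |S|\le C\|A\|_{C^J(\B)}(1+\delta/h)^{-J}.
\]
This is clear if $\delta\le h$. If $\delta>h$, the unit vector
$e=(u-\scal uww)/\delta$ is tangent to the hyperplane and $\scal eu=\delta$. The
first factor of the integrand thus equals
$(h/\delta)^J\partial_e^J[\chi^{(i-J)}((\ell_u-t)/h)]$, and $J$ integrations by
parts prove the claim.

The distribution $\partial_u^{p+1}\sigma_z$ is $p!\scal uw^{p+1}$ times surface
measure on the hyperplane of $z$. Taking $i=J$ and $A=1$, we get
$|\scal{\sigma_z}{\varphi_\lambda}|\le Ch^{p+1}\omega(\lambda,z)$. By
\eqref{eq:count} and subadditivity, every network satisfies
\begin{equation}\label{eq:lq}
 \sum_\lambda|\scal{g_\theta}{\varphi_\lambda}|^q\le Ch^{(p+1)q}C_q(\theta).
\end{equation}
Next, let $\lambda'=(u',t')\in\Lambda$. Slice $\scal{\varphi_\lambda}{\varphi_{\lambda'}}$
along the hyperplanes $\ell_{u'}=b$, $|b-t'|\le h$, and take $i=J+p+1$ and
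$A=\kappa_{u'}$. This gives
$|\scal{\varphi_\lambda}{\varphi_{\lambda'}}|\le Ch\,\omega(\lambda,\lambda')$. By
\eqref{eq:count} and Schur's test, the symmetric Gram matrix has norm at most
$Ch$. Hence
\begin{equation}\label{eq:bessel}
 \sum_\lambda|\scal F{\varphi_\lambda}|^2\le Ch\|F\|_{L^2(\B)}^2
 \qquad\text{for all }F\in L^2(\B).
\end{equation}

Step 4: a costly function. For $G\in C_c^\infty(\R)$ we have
$G(y)=\frac1{p!}\int[y-b]_+^pG^{(p+1)}(b)\,db$. With \eqref{eq:green}, this gives
$|\psi_\lambda|_\cR\le Ch^{-p}$. Also $\scal{\psi_\lambda}{\varphi_\lambda}=c_0h$
for a constant $c_0>0$. If $c_1>0$ is small enough, then
\[
 f=c_1h^{p+d}\sum_\lambda s_\lambda\psi_\lambda
\]
satisfies $|f|_\cR\le1$ for all signs $s_\lambda=\pm1$. Put
$\rho=\frac12c_0c_1h^{p+d+1}$. Whatever the other signs are, at least one of the
two values of $s_\lambda$ gives $|\scal f{\varphi_\lambda}|\ge2\rho$. Averaging
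over all signs, we find a choice for which this holds for at least half of the
$\lambda$.

Suppose that $\|f-g_\theta\|_{L^2(\B)}\le c_2h^{p+(d+1)/2}$. By \eqref{eq:bessel},
at most $Cc_2^2h^{-d}$ indices satisfy
$|\scal{f-g_\theta}{\varphi_\lambda}|>\rho$. For a small constant $c_2$ this is at
most $|\Lambda|/4$. So $|\scal{g_\theta}{\varphi_\lambda}|\ge\rho$ for at least
$|\Lambda|/4$ indices, and \eqref{eq:lq} yields
\[
 C_q(\theta)\ge c\,h^{-d}\rho^qh^{-(p+1)q}=c'h^{-d(1-q)} .
\]
Taking $h$ to be a suitable multiple of $\varepsilon^{2/(d+2p+1)}$ gives the lower
bound for the $L^2$ error, and hence for the uniform error.
\end{proof}

\begin{proof}[Proof of (b)]
Step 1: the upper bound. Multiply $f$ by a smooth cutoff that equals $1$ on $\B$
and is supported in $(-\pi,\pi)^d$, and expand in a Fourier series. On $\B$,
\[
 f(x)=c_0+\sum_{k\in\mathbb Z^d\setminus\{0\}}c_k\cos(\scal kx+\vartheta_k),
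\]
with $c_k$ decreasing faster than any power of $\|k\|$. By Taylor's formula, the
$k$th term equals $\int_{-1}^1\sigma_{(k/\|k\|,b)}\,G_k(b)\,db$ on $\B$, plus an
element of $\cP_p$. Both these polynomials and $m_k=\|G_k\|_{L^1}$ are
$O(|c_k|\|k\|^{p+1})$.

Let $n_k=\lfloor n\|k\|^{-d-1}\rfloor$. By \eqref{eq:siegel} in dimension one, the
$k$th integral can be approximated within $Cm_k(n_k+1)^{-p-1}$ by $2n_k$ neurons
of total weight at most $m_k$. For $n_k=0$ we use the zero network. Summing over
$k$ gives $O(n)$ neurons of bounded total weight, with error at most
\[
 Cn^{-p-1}\sum_km_k\|k\|^{(d+1)(p+1)}=O(n^{-p-1}).
\]
Their penalty is $O(n^{1-q})$. Choose $n\asymp\varepsilon^{-1/(p+1)}$.

Step 2: the lower bound. By assumption there is a segment in $\B$, with unit
direction $u$, on which $|\partial_u^{p+1}f|\ge c>0$. Parametrize it by arc length
$y$. On this segment, a network $g_\theta$ is a polynomial of degree at most $p$
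plus a sum $\sum_ia_i'[y-\beta_i]_+^p$ with $|a_i'|\le|a_i|$.

Suppose that $\|f-g_\theta\|_{L^\infty(\B)}\le\varepsilon$, and define $h$ by
$ch^{p+1}=2^{p+2}\varepsilon$. For small $\varepsilon$, the segment contains at
least $c'/h$ disjoint closed intervals $I$ of length $(p+1)h$. On each, take the
difference of order $p+1$ with step $h$. Its modulus is at least $ch^{p+1}$ for
$f$, at most $2^{p+1}\varepsilon=\frac c2h^{p+1}$ for $f-g_\theta$, and at most
$Ch^p\sum_{\beta_i\in I}|a_i|$ for $g_\theta$. Therefore
\[
 \sum_{\beta_i\in I}|a_i|^q\ge\Big(\sum_{\beta_i\in I}|a_i|\Big)^q\ge c''h^q .
\]
Summing over the intervals gives
$C_q(\theta)\ge c'c''h^{q-1}\asymp\varepsilon^{-(1-q)/(p+1)}$.
\end{proof}

\end{document}
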